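# A short proof of the regularization theorem for robust distortion riskmetrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case value of a distortion riskmetric over a Wasserstein ball measures the exposure of a risk assessment to model error. Liu, Wang and Wang (2026) showed that this value is the limit of the values of smoothed problems, for distortions that may be nonconcave, nonmonotone and discontinuous. We give a short, self-contained proof of their theorem in full. One chain of inequalities yields convergence of both values and optimizers, for every order $1\le p<\infty$. It also identifies the limit of the optimizers when the distortion is not upper semicontinuous. A separate test-function inequality gives short proofs of their two companion theorems, on convexification and on closed-form approximation.

## 1 Introduction

Quantiles, tail averages and many measures of spread are distortion riskmetrics, that is, signed Choquet integrals $\rho_h$ generated by a function $h$ of bounded variation (Wang, Wang and Wei, 2020). They are evaluated at a loss distribution that usually has to be estimated. To allow for estimation error, one reports the supremum $S_h(\varepsilon)$ of $\rho_h$ over a $p$-Wasserstein ball of radius $\varepsilon$ around the estimate.

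Liu, Mao, Wang and Wei (2022) compute this value for coherent distortion risk measures and for Value-at-Risk (VaR). Bernard, Pesenti and Vanduffel (2024) treat absolutely continuous distortions when $p=2$ and two moments are prescribed. Pesenti, Wang and Wang (2025) identify ambiguity sets on which $h$ can be replaced by its concave envelope. Liu, Wang and Wang (2026), henceforth LWW, solve the problem for general $h$ and $p$. Their central result, Theorem 2, replaces $h$ by absolutely continuous distortions $h_\eta$ and recovers the solution as $\eta\downarrow0$. Theirs is the only proof of it that we know.

The main obstacle is that a jump of a quantile function can meet a jump of $h$ in the limit. The closest related work handles such jumps through the upper semicontinuous version $\widehat h$. Liu, Vanduffel, Xia and Yao (2025) and Liu, Zhang and Zuo (2026) give conditions under which this relaxation preserves the supremum in moment-constrained problems. Liu, Vanduffel and Bernard (2026, Theorem 3.1), henceforth LVB, do so for Bregman–Wasserstein balls. That result includes the 2-Wasserstein ball, but it does not treat other orders or the approximations $h_\eta$.

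We make two contributions. First, we reduce the regularization theorem to the inequalities
$$
\limsup_{n\to\infty}\rho_{h_{\eta_n}}(q_n)\le\rho_{\widehat h}(q)\le S_h(\varepsilon),
$$
which hold whenever $\eta_n\downarrow0$ and feasible quantile functions $q_n$ converge weakly to $q$. We take the limit before dealing with the jumps. Only one function then has to be modified, and the effect on $\rho_h$ can be computed exactly. Table 1 shows what this saves.

**Table 1.** The two proofs of the regularization theorem.

| Step | LWW | This paper |
|---|---|---|
| Smoothed optimizers exist | $L^{p'}$ and endpoint estimates, with separate arguments for $p=1$ and $p>1$ (Proposition 2) | One domination bound for all $p$ |
| Jumps of $h$ | Modification of a sequence of near-optimizers, with transport, rescaling and truncation errors (Lemma A.1) | An exact identity for one function |
| Continuous part of $h$ | Approximation uniformly over the ball (Lemma A.2) | Dominated convergence |
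| Combining the two parts | A second smoothing parameter and an iterated limit | Not needed |
| Optimality of the limit | A further compactness argument | The same inequalities as for the values |

Second, we prove the convexification criterion of LWW by subtracting a small bump from the concave envelope. This replaces their use of maximizing sequences, uniform convexity and the concentration theorem.

Several ingredients are borrowed, and we prove them again here. The domination bound, the Helly–Fatou step in the case $h=\widehat h$, and the standard arguments for strong convergence and uniqueness appear in LWW. Our second inequality adapts the approach of LVB, who use the jump formula (A.3), contract toward the reference, and insert short flat pieces at finitely many jumps. We translate the jumps instead, as they do for a single step in their Example 3.5. Deducing convergence of optima from compactness and a one-sided limit inequality is the usual scheme of $\Gamma$-convergence (Dal Maso, 1993).

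Section 2 fixes notation, Section 3 presents the main theorem, and Section 4 treats the companion theorems. Proofs are in Appendix A. The main theorem needs only Sections 2 and 3 and Appendix A.1.

## 2 Preliminaries and problem setup

### 2.1 Quantile functions and Wasserstein balls

Fix $1\le p<\infty$, with conjugate exponent $p'$. Let $\mathcal Q$ be the convex cone of nondecreasing left-continuous functions in $L^p(0,1)$. We identify a distribution $F$ with finite $p$-th moment with its left quantile function $q\in\mathcal Q$. Its right quantile at $u$ is $q(u+)$, and the $p$-Wasserstein distance becomes the $L^p$ distance. For a reference $g\in\mathcal Q$ and a radius $\varepsilon>0$, put
$$
B=\{q\in\mathcal Q:\|q-g\|_p\le\varepsilon\}.
$$
Write $q_n\xrightarrow{\rm w}q$ if $q_n\to q$ at every continuity point of $q$. This is equivalent to weak convergence of the distributions. We use Helly's selection theorem: every pointwise bounded sequence of nondecreasing functions on $(0,1)$ has a pointwise convergent subsequence. A functional on $\mathcal Q$ is called *linear* if it is additive and positively homogeneous.

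### 2.2 Distortion riskmetrics

Let $h:[0,1]\to\mathbb R$ have bounded variation, with $h(0)=0$. As in LWW, $h$ is continuous at $0$ and $1$, which is necessary for finiteness on $\mathcal Q$. Define
$$
\rho_h(q)=\int_{\mathbb R}\big[h(1-F(x))-h(1)\mathbf 1_{\{x<0\}}\big]\,dx,
\qquad S_h(\varepsilon)=\sup_{q\in B}\rho_h(q). \tag{1}
$$
In particular,
$$
\rho_h(c)=c\,h(1)\quad(c\in\mathbb R),\qquad \rho_h(\mathbf 1_{(s,1)})=h(1-s)\quad(0<s<1). \tag{2}
$$
Set $\widehat h(t)=\max\{h(t-),h(t),h(t+)\}$ on $(0,1)$, and $\widehat h=h$ at the endpoints.

List the discontinuities of $h$ as $1-\xi_k$, and put
$$
c_k^-=h((1-\xi_k)+)-h(1-\xi_k),\qquad c_k^+=h(1-\xi_k)-h((1-\xi_k)-).
$$
Let $\nu^c$ be the Stieltjes measure of the continuous part of $h$, reflected by $t\mapsto1-t$. It has no atoms. The finite signed measures
$$
\nu^-=\nu^c+\sum_kc_k^-\delta_{\xi_k},\qquad \nu^+=\sum_kc_k^+\delta_{\xi_k}
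$$
on $(0,1)$ satisfy $h(1-s)=\nu^-\{u:u>s\}+\nu^+\{u:u\ge s\}$. Thus, at each continuity point $x$ of $F$,
$$
h(1-F(x))=\nu^-\{u:q(u)>x\}+\nu^+\{u:q(u+)\ge x\}.
$$
Substituting in (1) and applying Fubini's theorem gives the usual quantile representation
$$
\rho_h(q)=\int q(u)\,\nu^-(du)+\int q(u+)\,\nu^+(du), \tag{3}
$$
whenever both integrals converge absolutely.

## 3 Exact worst-case values by regularization

Put $w(u)=(u\wedge(1-u))^{-1/p}$. In this section we assume the endpoint condition of LWW,
$$
\int w\,d(|\nu^-|+|\nu^+|)<\infty. \tag{4}
$$
For $\eta>0$, their regularization spreads the mass of $\nu^\pm$ at $u$ uniformly over the windows
$$
I_\eta^-(u)=\big(u-(\eta\wedge\tfrac u2),\,u\big],\qquad I_\eta^+(u)=\big(u,\,u+(\eta\wedge\tfrac{1-u}2)\big].
$$
With $|I|$ denoting Lebesgue measure, this means
$$
\psi_\eta(v)=\sum_{\pm}\int\frac{\mathbf 1_{I_\eta^\pm(u)}(v)}{|I_\eta^\pm(u)|}\,\nu^\pm(du),
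\qquad h_\eta(t)=\int_{1-t}^1\psi_\eta(v)\,dv.
$$

**Theorem 1.** *Assume (4). For every $\eta>0$, the functional $\rho_{h_\eta}$ attains its maximum on $B$. Let $q_\eta^*$ be any maximizer.*

*(i) We have $\lim_{\eta\downarrow0}S_{h_\eta}(\varepsilon)=S_h(\varepsilon)=S_{\widehat h}(\varepsilon)<\infty$.*

*(ii) Every sequence $\eta_n\downarrow0$ has a subsequence along which $q_{\eta_n}^*\xrightarrow{\rm w}q^*\in B$, where $\rho_{\widehat h}(q^*)=S_h(\varepsilon)$.*

*(iii) If $h(1)\ne0$, or if $h$ is positive somewhere, then $\|q^*-g\|_p=\varepsilon$, and $\|q_{\eta_n}^*-q^*\|_p\to0$ along that subsequence.*

*(iv) If, in addition to the condition in (iii), $p>1$, then $q^*$ is the only maximizer of $\rho_{\widehat h}$ on $B$, and $\|q_\eta^*-q^*\|_p\to0$ as $\eta\downarrow0$.*

Part (i) contains Theorem 2(i) of LWW. Taking $h=\widehat h$ in (ii)–(iv) gives their Theorem 2(ii)–(iv), with the extension in their Remark 4. Their distributions $P_{\lambda_\eta^*}$ are by definition maximizers of $\rho_{h_\eta}$, so they are covered without reference to multipliers.

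The proof uses one routine lemma and one proposition, both under (4).

**Lemma 1.** *The functional $\rho_h$ is linear on $\mathcal Q$ and bounded on $B$. With respect to $\xrightarrow{\rm w}$, the ball $B$ is sequentially compact and each $\rho_{h_\eta}$ is continuous on $B$. For each $q\in B$, $\rho_{h_\eta}(q)\to\rho_h(q)$ as $\eta\downarrow0$.*

**Proposition 1.** *Let $q\in B$.*

*(i) If $q_n\in B$, $q_n\xrightarrow{\rm w}q$ and $\eta_n\downarrow0$, then $\limsup_n\rho_{h_{\eta_n}}(q_n)\le\rho_{\widehat h}(q)$.*

*(ii) We have $\rho_{\widehat h}(q)\le S_h(\varepsilon)$.*

Part (i) says that a unit jump of $q$ at $\xi_k$ earns, in the limit, at most the largest of the value and the two one-sided limits of $h$ at $1-\xi_k$. Part (ii) says that the original problem can earn almost as much by moving that jump slightly.

**Example 1 (VaR).** Let $g=0$ and $\rho_h(q)=q(\alpha)$, where $0<\alpha<1$. For $\eta\le\alpha/2$, $\rho_{h_\eta}(q)$ is the mean of $q$ over $(\alpha-\eta,\alpha]$, which is at most its mean over $(\alpha-\eta,1)$. By Hölder's inequality, a maximizer is
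$$
q_\eta^*=\varepsilon(1-\alpha+\eta)^{-1/p}\mathbf 1_{(\alpha-\eta,1)}.
$$
Its limit $q^*$ has $\rho_h(q^*)=0$, whereas $\rho_{\widehat h}(q^*)=q^*(\alpha+)=\varepsilon(1-\alpha)^{-1/p}$. Hence $\widehat h$ cannot be replaced by $h$ in Theorem 1(ii).

## 4 Direct convexification and closed-form approximations

### 4.1 Exactness of the concave envelope

We now drop (4). Assume that $h=\widehat h$ and that its concave envelope $h^*$ is not identically zero. The envelope is continuous, agrees with $h$ at $0$ and $1$, and is affine on each component of the open set $\{h<h^*\}$ (Pesenti, Wang and Wang, 2025, Section 2.2 and Proposition 1). Put
$$
\psi(u)=(h^*)'(1-u),\qquad D(u)=(h^*-h)(1-u).
$$
Then $\psi$ is nondecreasing, and $D$ is nonnegative and lower semicontinuous. We take left-continuous versions of $\psi$ and of the quantile functions constructed below. As in LWW, $\rho_h$ and $\rho_{h^*}$ are assumed finite on $\mathcal Q$. By monotonicity of $\psi$ and $L^p$ duality, the second assumption amounts to $\psi\in L^{p'}$.

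Let $\mathcal I_h$ be the family of components of $\{D>0\}$. Call a function *flat* if it is constant on each of them. In particular, $\psi$ is flat. Write $dq$ for the Stieltjes measure of $q$ on $(0,1)$.

**Proposition 2.** *We have $S_{h^*}(\varepsilon)=\int_0^1g\psi+\varepsilon\|\psi\|_{p'}$. For every $\phi\in C_c^1(0,1)$ with $0\le\phi\le D$,*
$$
\int\phi\,dg-\varepsilon\big(\|\psi+\phi'\|_{p'}-\|\psi\|_{p'}\big)
\le S_{h^*}(\varepsilon)-S_h(\varepsilon)\le\int D\,dg. \tag{5}
$$

The formula for $S_{h^*}$ and the right inequality are due to LWW (Propositions 1 and 5). The left inequality is the new tool. It bounds $h$ by a majorant that need not be concave, a device LWW use for one particular distortion in their Example 4.

**Theorem 2 (Theorem 1 of LWW).** *If $g$ is flat, then $S_h(\varepsilon)=S_{h^*}(\varepsilon)$ for all $\varepsilon>0$. Otherwise $S_h(\varepsilon)<S_{h^*}(\varepsilon)$ for all $\varepsilon>0$ when $p>1$, and for all sufficiently small $\varepsilon>0$ when $p=1$.*

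### 4.2 Error bounds for an explicit distribution

Suppose that $p>1$, or that $p=1$ and $E=\{|\psi|=\|\psi\|_\infty\}$ has positive measure. In these two cases set, respectively,
$$
r=\varepsilon\operatorname{sgn}(\psi)\big(|\psi|/\|\psi\|_{p'}\big)^{p'-1},\qquad r=\varepsilon\operatorname{sgn}(\psi)\mathbf 1_E/|E|.
$$
Obtain $\bar g$ by replacing $g$ with its mean on each interval of $\mathcal I_h$. The approximate optimizer of LWW is
$$
\widetilde q_\varepsilon=(1-\theta)g+\theta(\bar g+r),\qquad \theta=\varepsilon/\|\bar g-g+r\|_p.
$$

**Theorem 3 (Theorem 3 of LWW).**

*(i) We have $\widetilde q_\varepsilon\in\mathcal Q$, $\|\widetilde q_\varepsilon-g\|_p=\varepsilon$ and $\rho_h(\widetilde q_\varepsilon)=(1-\theta)\rho_h(g)+\theta S_{h^*}(\varepsilon)$. Hence*
$$
0\le S_h(\varepsilon)-\rho_h(\widetilde q_\varepsilon)\le S_{h^*}(\varepsilon)-\rho_h(\widetilde q_\varepsilon).
$$
*The middle expression tends to zero as $\varepsilon\downarrow0$. For $p>1$, the last expression is $O(\varepsilon^{-\min\{p-1,1\}})$ as $\varepsilon\to\infty$.*

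*(ii) If $h$ is absolutely continuous and $h'\in L^{p'}$, then*
$$
S_h(\varepsilon)-\rho_h(\widetilde q_\varepsilon)\le\rho_h(g)+\varepsilon\|h'\|_{p'}-\rho_h(\widetilde q_\varepsilon)\le\varepsilon\|h'\|_{p'}.
$$

## 5 Concluding remarks

The smoothed problems converge to the problem for $\widehat h$. That problem has the same value as the original one, because moving a jump a short distance costs little in $L^p$. The argument is qualitative. For computing the smoothed optimizers, and for convergence rates under further regularity, we refer to Propositions 2–4 of LWW.

## Appendix A. Proofs

### A.1 Proofs for Section 3

Let $A_\eta^\pm q(u)$ denote the mean of $q$ over $I_\eta^\pm(u)$.

**Proof of Lemma 1.** Let $q\in\mathcal Q$. By monotonicity, $|q|\ge|q(u)|$ throughout $(0,u)$ or throughout $(u,1)$. Hence $|q(u)|\le\|q\|_pw(u)$. Each $v\in I_\eta^\pm(u)$ satisfies $v\ge u/2$ and $1-v\ge(1-u)/2$, so $w(v)\le2w(u)$. Therefore
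$$
|q(u)|,\ |q(u+)|,\ |A_\eta^\pm q(u)|\le2\|q\|_p\,w(u). \tag{A.1}
$$
On $B$ we have $\|q\|_p\le\|g\|_p+\varepsilon$. Thus (4) and (A.1) provide an integrable majorant that is independent of $q\in B$ and of $\eta$. In particular, (3) shows that $\rho_h$ is linear on $\mathcal Q$ and bounded on $B$.

Tonelli's theorem gives $\int_0^1w|\psi_\eta|\le2\int w\,d(|\nu^-|+|\nu^+|)<\infty$. So (3) applies to $h_\eta$, and Fubini's theorem yields
$$
\rho_{h_\eta}(q)=\int_0^1q\psi_\eta
=\int A_\eta^-q\,d\nu^c+\sum_k\big[c_k^-A_\eta^-q(\xi_k)+c_k^+A_\eta^+q(\xi_k)\big]. \tag{A.2}
$$
Dominated convergence in $\int_0^1q\psi_\eta$ gives continuity on $B$. In the last expression it gives $\rho_{h_\eta}(q)\to\rho_h(q)$, since $A_\eta^-q(u)\to q(u)$ and $A_\eta^+q(u)\to q(u+)$.

Finally, by (A.1) and Helly's theorem, every sequence in $B$ has a pointwise convergent subsequence. The left-continuous version of its limit lies in $B$ by Fatou's lemma. ∎

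**Proof of Proposition 1.** Put
$$
d_k=q(\xi_k+)-q(\xi_k),\qquad \gamma_k=(\widehat h-h)(1-\xi_k)=\max\{0,\,c_k^-,\,-c_k^+\}.
$$
The set $\{x:F(x)=\xi_k\}$ has length $d_k$, so (1) gives
$$
\rho_{\widehat h}(q)=\rho_h(q)+\sum_k\gamma_kd_k. \tag{A.3}
$$
The series converges for every $q\in\mathcal Q$ by (4) and (A.1). In particular, $\rho_{\widehat h}$ is also linear.

(i) Fix $u\in(0,1)$. For continuity points $a,b$ of $q$ with $a<u<b$, and all large $n$,
$$
q_n(a)\le A_{\eta_n}^-q_n(u)\le A_{\eta_n}^+q_n(u)\le q_n(b).
$$
Let $n\to\infty$, and then $a\uparrow u$ and $b\downarrow u$. Every limit point $(x,y)$ of the bounded sequence of pairs of means therefore satisfies
$$
q(u)\le x\le y\le q(u+).
$$
It follows that $A_{\eta_n}^-q_n\to q$ outside a countable set. As $\nu^c$ has no atoms, dominated convergence gives $\int A_{\eta_n}^-q_n\,d\nu^c\to\int q\,d\nu^c$.

At $u=\xi_k$, the numbers $x-q(\xi_k)$ and $q(\xi_k+)-y$ are nonnegative and have sum at most $d_k$. Since $c_k^-\le\gamma_k$, $-c_k^+\le\gamma_k$ and $\gamma_k\ge0$,
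$$
c_k^-x+c_k^+y\le c_k^-q(\xi_k)+c_k^+q(\xi_k+)+\gamma_kd_k.
$$
The right side thus bounds the upper limit of the $k$-th term of the series in (A.2). By (4) and (A.1), the reverse Fatou lemma applies to that series. Together with (3) and (A.3), it proves (i).

(ii) Fix a finite set $K$ of indices. Removing the corresponding jumps from $q$ leaves
$$
q^\circ=q-\sum_{k\in K}d_k\mathbf 1_{(\xi_k,1)}\in\mathcal Q.
$$
Reinsert them at points $s_k\in(0,1)$ to obtain $q^s=q^\circ+\sum_{k\in K}d_k\mathbf 1_{(s_k,1)}\in\mathcal Q$. By linearity and (2),
$$
\rho_h(q^s)=\rho_h(q)+\sum_{k\in K}d_k\big[h(1-s_k)-h(1-\xi_k)\big].
$$
Let each $s_k$ approach $\xi_k$ from the left, approach it from the right, or stay equal to it, whichever makes the bracket tend to $\gamma_k$. Then $q^s\to q$ in $L^p$. For fixed $0<\tau<1$, the function $(1-\tau)g+\tau q^s$ eventually lies in $B$, because its distance from $g$ tends to $\tau\|q-g\|_p<\varepsilon$. Hence
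$$
(1-\tau)\rho_h(g)+\tau\Big[\rho_h(q)+\sum_{k\in K}\gamma_kd_k\Big]\le S_h(\varepsilon).
$$
Let $\tau\uparrow1$, take the supremum over $K$, and use (A.3). ∎

**Proof of Theorem 1.** By Lemma 1, the maximizers $q_\eta^*$ exist and $S_h(\varepsilon)$ is finite. Proposition 1(ii) and $h\le\widehat h$ give $S_{\widehat h}(\varepsilon)=S_h(\varepsilon)$.

(i) and (ii). Given $\eta_n\downarrow0$, pass to a subsequence with $q_{\eta_n}^*\xrightarrow{\rm w}q^*\in B$. For each $q\in B$ we have $S_{h_{\eta_n}}(\varepsilon)\ge\rho_{h_{\eta_n}}(q)\to\rho_h(q)$. Combining this with Proposition 1,
$$
S_h(\varepsilon)\le\liminf_nS_{h_{\eta_n}}(\varepsilon)\le\limsup_nS_{h_{\eta_n}}(\varepsilon)\le\rho_{\widehat h}(q^*)\le S_h(\varepsilon).
$$
All these terms are equal. This proves (ii), and also (i) because the initial sequence was arbitrary.

(iii) By (2), some $f\in\mathcal Q$ has $\rho_{\widehat h}(f)\ge\rho_h(f)>0$. If $q\in\mathcal Q$ and $\|q-g\|_p<\varepsilon$, adding a small positive multiple of $f$ keeps $q$ in $B$ and increases $\rho_{\widehat h}$. So every maximizer of $\rho_{\widehat h}$, including $q^*$, is at distance $\varepsilon$ from $g$.

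Put $z_n=q_{\eta_n}^*-g$ and $z=q^*-g$. Then $z_n\to z$ almost everywhere and $\|z_n\|_p\le\varepsilon=\|z\|_p$. Fatou's lemma for the nonnegative functions $2^{p-1}(|z_n|^p+|z|^p)-|z_n-z|^p$ gives
$$
2^p\varepsilon^p\le2^p\varepsilon^p-\limsup_n\|z_n-z\|_p^p.
$$
Thus $z_n\to z$ in $L^p$.

(iv) By linearity, the maximizers of $\rho_{\widehat h}$ form a convex set, and we have just shown that it lies on a sphere. For $p>1$, strict convexity of $L^p$ makes it a single point. By (ii) and (iii), every sequence $\eta_n\downarrow0$ has a subsequence along which $q_{\eta_n}^*$ tends to this point in $L^p$. Hence the whole family converges. ∎

### A.2 Proofs for Section 4

**Proof of Proposition 2.** For $0<a<b<1$ we have $\{x:a\le F(x)<b\}=[q(a),q(b))$. So the image of Lebesgue measure under $F$, restricted to $(0,1)$, is $dq$. Since $D(0)=D(1)=0$, (1) and (3) give
$$
\rho_h(q)=\rho_{h^*}(q)-\int_{\mathbb R}D(F(x))\,dx=\int_0^1q\psi-\int D\,dq. \tag{A.4}
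$$
Thus $\rho_h$ is linear, and it agrees with $\rho_{h^*}$ on flat functions.

Hölder's inequality gives $S_{h^*}(\varepsilon)\le\int g\psi+\varepsilon\|\psi\|_{p'}$. Consider the flat nondecreasing functions
$$
r_a=\varepsilon\operatorname{sgn}(\psi)|\psi|^a\big/\big\||\psi|^a\big\|_p,
$$
for which $g+r_a\in B$. If $p>1$, take $a=p'-1$, so that $\int r_a\psi=\varepsilon\|\psi\|_{p'}$. If $p=1$, let $a\to\infty$, so that $\int r_a\psi\ge\varepsilon\|\psi\|_a\to\varepsilon\|\psi\|_\infty$. This proves the formula for $S_{h^*}$. It also proves the right inequality in (5), since $\rho_h(g+r_a)=\rho_{h^*}(g+r_a)-\int D\,dg$.

For $q\in B$, (A.4), integration by parts and Hölder's inequality give
$$
\rho_h(q)\le\int q\psi-\int\phi\,dq=\int q(\psi+\phi')\le\int g\psi-\int\phi\,dg+\varepsilon\|\psi+\phi'\|_{p'}.
$$
Taking the supremum over $q$ proves the left inequality. ∎

**Proof of Theorem 2.** If $g$ is flat, then $\int D\,dg=0$, and (5) with $\phi=0$ gives equality.

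Otherwise $dg$ charges some $C\in\mathcal I_h$. The function $D$ has a positive minimum on each compact subinterval of $C$. We can therefore choose $\phi\in C_c^1(C)$ with $0\le\phi\le D$ and $m=\int\phi\,dg>0$. If $p=1$, the left side of (5) is at least $m-\varepsilon\|\phi'\|_\infty$, which is positive for small $\varepsilon$.

If $p>1$, let $c$ be the value of $\psi$ on $C$. The function $|\cdot|^{p'}$ is differentiable, and $\phi'$ is bounded with integral zero. Hence
$$
\|\psi+t\phi'\|_{p'}^{p'}-\|\psi\|_{p'}^{p'}=\int_C\big(|c+t\phi'|^{p'}-|c|^{p'}\big)=o(t)\qquad(t\downarrow0).
$$
As $\|\psi\|_{p'}>0$, also $\|\psi+t\phi'\|_{p'}-\|\psi\|_{p'}=o(t)$. For any fixed $\varepsilon$, applying (5) to $t\phi$ gives $S_{h^*}(\varepsilon)-S_h(\varepsilon)\ge tm-o(t)$, which is positive for small $t>0$. ∎

**Proof of Theorem 3.** The computation of the value follows LWW. The functions $r$ and $\bar g$ are flat members of $\mathcal Q$, with $\|r\|_p=\varepsilon$ and $\int r\psi=\varepsilon\|\psi\|_{p'}$. Put $e=\bar g-g$. Since $\psi$ is flat, $\int e\psi=0$, and Hölder's inequality yields $\|r\pm e\|_p\ge\varepsilon$. Thus $0<\theta\le1$, so $\widetilde q_\varepsilon$ belongs to $\mathcal Q$ and is at distance $\varepsilon$ from $g$. By (A.4),
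$$
\rho_h(\bar g+r)=\int(\bar g+r)\psi=S_{h^*}(\varepsilon).
$$
Linearity gives the stated value, and
$$
\rho_h(g)\le\rho_h(\widetilde q_\varepsilon)\le S_h(\varepsilon)\le S_{h^*}(\varepsilon). \tag{A.5}
$$

Being nonnegative and lower semicontinuous, $D$ is a pointwise limit of functions $\phi$ admissible in (5). Fatou's lemma then gives $\sup_\phi\int\phi\,dg=\int D\,dg$. Let $\varepsilon\downarrow0$ in (5) and take the supremum over $\phi$. We obtain
$$
S_h(\varepsilon)\to\int g\psi-\int D\,dg=\rho_h(g).
$$
The small-radius assertion now follows from (A.5).

For $p>1$, put $\sigma=p\wedge2$. There is a constant $C_p$ such that, for all real $x$ and $y$,
$$
|x+y|^p+|x-y|^p-2|x|^p\le C_p\big(|y|^p+|x|^{p-\sigma}|y|^\sigma\big).
$$
Indeed, the case $x=0$ is trivial, and by homogeneity we may otherwise take $x=1$. The left side is then $O(y^2)$ for $|y|\le1/2$ and $O(|y|^p)$ elsewhere. Integrate with $x=r$ and $y=e$, and use Hölder's inequality and $\|r-e\|_p\ge\varepsilon$. As $\varepsilon\to\infty$, this gives $\|r+e\|_p^p\le\varepsilon^p+O(\varepsilon^{p-\sigma})$, so $1-\theta=O(\varepsilon^{-\sigma})$. Therefore
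$$
S_{h^*}(\varepsilon)-\rho_h(\widetilde q_\varepsilon)=(1-\theta)\big[S_{h^*}(\varepsilon)-\rho_h(g)\big]=O(\varepsilon^{1-\sigma}),
$$
which completes (i).

Part (ii) follows from (A.5) and the Hölder bound $S_h(\varepsilon)\le\rho_h(g)+\varepsilon\|h'\|_{p'}$. ∎
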